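# On the Universality of Structural Graph Neural Networks on Random Geometric Graphs of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Graph Neural Networks (SGNNs) mark one node at a time and average over the marks. Keriven, Bietti and Vaiter proved that their large-graph limits, c-SGNNs, are universal for some radial kernels, mostly on an interval. They asked for a general criterion and for results on multidimensional latent spaces. We give both, for the same architecture. For strictly monotone radial kernels on $\mathbb R^d$ or $\mathbb S^{d-1}$, we prove invariant and equivariant universality, up to isometries, under a condition on the moments of the latent density that does not involve the kernel. The condition holds for every density when $d\le3$. In any dimension, it holds for every density whose support is a polytope, and for every density whose covariance has no eigenvalue of multiplicity above two. The results apply to Bernoulli edges down to logarithmic degrees. A counterexample with $d=16$ shows that some condition is needed.

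## 1 Introduction

On a large latent position random graph, a Graph Neural Network (GNN) behaves like a continuous network acting on functions of the latent variables [6]. Without node features this limit is weak: its output is constant whenever the degree function is. Structural GNNs [14] give an identifier to one node at a time, run a GNN for each choice, and average. Keriven, Bietti and Vaiter [7] identified their limits, called c-SGNNs, and proved universality for several block models, additive kernels and radial kernels.

For radial kernels, the invariant result of [7] covers symmetric distributions on an interval. The equivariant results cover centered densities on an interval, and densities on a sphere whose harmonic components separate points. All three use an input that converges only for noiseless edge weights. Non-symmetric distributions, multidimensional latent spaces and a general criterion were left open.

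The obstacle in dimension $d$ is that one mark provides one distance, whereas locating a point takes about $d$ of them. Moreover, messages are linear in the kernel, so the network cannot process the distance between two unmarked nodes. We show that it can nevertheless *differentiate the kernel at the marked point*, in a direction found by steepest ascent of one of its own features. Each such derivative yields a linear coordinate on the latent space, which can be used to build further features.

**Contribution and outline.** Sec. 2 fixes the notation. Sec. 3 gives an input filter with which SGNNs converge at rate $(n\alpha_n)^{-1/2}$ on relatively sparse graphs, with no loss of approximation power. Sec. 4 and 5 treat invariant and equivariant networks. Each begins with a criterion for arbitrary kernels and then turns to our main results, Theorems 3 and 5, on radial kernels in any dimension. For instance, c-SGNNs are universal for **all** positive densities on $[-1,1]^d$, and for **all** compactly supported densities on $\mathbb R^2$, $\mathbb R^3$ and $\mathbb S^2$. Sec. 5.3 contains the counterexample. Proofs are in the appendices.

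**Related work.** Keriven and Vaiter [8] extended the equivariant results of [7] to Bernoulli edges, for block models and positive semi-definite kernels, by damping small eigenvalues. We reuse this idea in Sec. 3. Recent work on generalization [9] still draws its universal examples from [7]. Higher-order graphon networks are universal when the tensor order is unbounded [5].

For finite point clouds, the $(d-1)$-dimensional Weisfeiler–Leman test is complete in $\mathbb R^d$ [2], and marking one point suffices in $\mathbb R^3$ [11]. Both results use nonlinear messages that receive exact pairwise distances. The use of barycenters as auxiliary anchors appears in these works; in our setting the difficulty is to show that the network can reach them.

Our colors are a rooted version of color refinement on graphons [1, 4]. The general criterion is a continuous form of the classical individualization-refinement argument (see [12] for the test with one marked vertex). The subspaces of Sec. 2.3 are a variant of self-consistent subspaces [13]. The counterexample uses the isoparametric polynomials of Ferus, Karcher and Münzner [3].

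## 2 Preliminaries

### 2.1 Random graph model

A *model* $(W,P)$ consists of a continuous symmetric kernel $W:\mathcal X^2\to[0,1]$ on a compact metric space and a probability measure $P$, whose support we denote by $S$. A graph is generated by
$$x_1,\dots,x_n\overset{\text{iid}}{\sim}P,\qquad a_{ij}=a_{ji}\sim\alpha_n^{-1}\,\mathrm{Bernoulli}(\alpha_nW(x_i,x_j)),$$
with conditionally independent edges. We write $Tf=\int W(\cdot,z)f(z)\,dP(z)$. On bivariate functions, $T$ acts on the first variable. Sets of models carry the uniform topology on $W$ and the weak topology on $P$, which allows more compact sets than the total variation topology of [7].

An *isomorphism* from $(W',P')$ to $(W,P)$ is a homeomorphism $\phi:S'\to S$ such that
$$\phi_\sharp P'=P,\qquad W'(x,z)=W(\phi(x),\phi(z))\quad\text{on }S'\times S'.\tag{1}$$
A model is *mixing* if $T^kW>0$ on $S\times S$ for some $k$.

A model is *radial* if the following hold:

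- $\mathcal X$ lies in a complete connected Riemannian manifold $M$, and $P$ has a density with respect to the volume.
- $W(x,y)=w(\mathrm{dist}(x,y))$, where $w$ is Lipschitz and injective, with derivative $\dot w\ne0$ almost everywhere.

Gaussian, exponential and logistic kernels qualify, as do strictly monotone analytic dot-product kernels on the sphere. The condition on $\dot w$ is our only addition to the assumptions on $w$ in [7]. Radial models are mixing: $W(x,\cdot)$ vanishes on at most one metric sphere, so $TW>0$.

### 2.2 SGNNs and c-SGNNs

A GNN $\Phi_A$ is a finite sequence of layers $Z\mapsto\mathrm{ReLU}\big(\sum_{k\le K}(A/n)^kZ\Theta_k+1_nb^\top\big)$, followed by a row-wise multi-layer perceptron (MLP). Its invariant version averages the rows before the MLP. The continuous version $\Phi_{W,P}$ replaces $A/n$ by $T$, and averages by integrals. As in [7], an SGNN and its c-SGNN are
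$$\Psi_A=\Phi^{\rm out}_A\Big(\frac1n\sum_q\Phi^{\rm in}_A(E_q)\Big),\qquad \Psi_{W,P}=\Phi^{\rm out}_{W,P}\Big(\int\Phi^{\rm in}_{W,P}(\eta(\cdot,y))\,dP(y)\Big).$$
We write $\bar\Psi$ when the outer network is invariant.

Let $e_q$ be the one-hot vectors. The *one-hop* input is $E_q=Ae_q$, with $\eta=W$. A *filtered* input is
$$E_q=n\,h(A/n)e_q,\qquad\eta=Tg(T)W,\qquad h(t)=t^2g(t),$$
where $g$ is smooth and has no zero except possibly $0$. The two-hop input of [7] is the case $g=1$.

### 2.3 Colors and moment trees

**Colors.** Let $\Omega$ be the countable set of expressions built from $1$ and $W$ by taking products and applying $T$. In any model, each $\omega\in\Omega$ defines a continuous function $\mathcal X^2\to[0,1]$. The *color* of $x$ for the root $y$ is $c_y(x)=(\omega(x,y))_{\omega\in\Omega}$. A model is **resolvable** if it is mixing and $c_y$ is injective on $S$ for at least one $y\in S$.

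**Moment trees.** Let $M=\mathbb R^d$ or $M=\mathbb S^{d-1}$, and let $X\sim P$. When $M=\mathbb R^d$, we always place the origin at $\mathbb EX$. Define homogeneous polynomial maps $v_\tau:\mathbb R^d\to\mathbb R^d$, indexed by finite trees, by $v_\bullet(y)=y$ and
$$v_\tau(y)=\mathbb E\Big[|X|^{2j}\prod_{i=1}^m\langle X,v_{\tau_i}(y)\rangle\,X\Big],\qquad\tau=(j;\tau_1,\dots,\tau_m),\quad j,m\ge0.\tag{2}$$
Let $V_y$ be the span of all $v_\tau(y)$. Equivalently, it is the smallest linear subspace $V\ni y$ such that $\mathbb E[X\mid\pi_VX,|X|]\in V$, where $\pi_V$ is the orthogonal projection. We call $P$ **full** if $V_y=\mathbb R^d$ for some $y$.

The space $V_y$ is stable under $\Sigma=\mathbb EXX^\top$, so it splits along the eigenspaces $U$ of $\Sigma$. Put $k_U=\max_y\dim(V_y\cap U)\ge1$. The **defect** of $P$ is
$$\delta(P)=\sum_{U:\,k_U\ge2}(\dim U-k_U).$$
Full distributions have defect zero. We call $y$ *generic* if it attains every $k_U$. Since $V_y\cap U$ is spanned by the homogeneous polynomial vectors $\pi_Uv_\tau(y)$, almost every point of $M$ is generic.

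## 3 Convergence of SGNNs on relatively sparse graphs

Write $\mathrm{MSE}(Z,f)=\big(\frac1n\sum_i|Z_i-f(x_i)|^2\big)^{1/2}$.

**Theorem 1.** *Fix a model and an SGNN with filtered input, and let $\alpha_n\gtrsim n^{-1}\log n$. For some constant $C$, both $\mathrm{MSE}(\Psi_A,\Psi_{W,P})$ and $|\bar\Psi_A-\bar\Psi_{W,P}|$ are*
$$O_{\mathbb P}\Big((n\alpha_n)^{-1/2}+\sqrt n\sup_{|t|\le C/\sqrt{n\alpha_n}}|h(t)|\Big).$$

The two-hop input gives the rate $1/(\alpha_n\sqrt n)$, which is that of [7] without its logarithm. For $g(t)=\exp(-t^{-4})$ the second term is negligible, and the rate is $(n\alpha_n)^{-1/2}$ in the whole range. The next result shows that filtering does not change the approximation power.

**Proposition 1.** *Fix $g$ and finitely many models. Every one-hop c-SGNN is a limit of c-SGNNs with filtered input, simultaneously for these models and uniformly on their supports. The converse holds uniformly over all models.*

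All statements below hold for the one-hop input and for any fixed filtered input.

## 4 Approximation power: permutation-invariant case

### 4.1 Generic result with a single root

**Theorem 2.** *Let $(W,P)$ be resolvable. Let $(W',P')$ be any model, on any latent space, such that $\bar\Psi_{W,P}=\bar\Psi_{W',P'}$ for all c-SGNNs. Then some continuous $\phi:S'\to S$ satisfies (1), so the two models generate the same random graphs. On any compact set of resolvable models, c-SGNNs are dense in the continuous isomorphism-invariant functions.*

Here $W$ and $P$ may vary together, whereas each example of [7] fixes one of them.

### 4.2 Radial kernels in any dimension

**Theorem 3.** *Consider radial models on $M=\mathbb R^d$ or $\mathbb S^{d-1}$, with a fixed kernel $W$.*

1. *Let $\delta(P)\le1$ and let $P'$ be any density. Then $\bar\Psi_{W,P}=\bar\Psi_{W,P'}$ for all c-SGNNs if and only if an isometry of $M$ maps $P$ to $P'$.*
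2. *On any compact set of densities of defect at most one, c-SGNNs are dense in the continuous isometry-invariant functions.*
3. *If $P$ is full, then $(W,P)$ is resolvable.*

### 4.3 Examples

**Euclidean spaces and spheres.** The hypothesis can be checked in several ways.

**Proposition 2.** *We have $\delta(P)\le1$ in each of the following cases.*

- *(a) Every eigenvalue of $\Sigma$ has multiplicity at most two, except possibly one of multiplicity three. This covers every $P$ when $d\le3$.*
- *(b) $P$ is invariant under the orthogonal group of each eigenspace of $\Sigma$, as elliptical distributions are.*

*Moreover, $P$ is full in each of the following cases.*

- *(c) $\Sigma$ has simple spectrum.*
- *(d) $M=\mathbb R^d$ and $P=Q*\rho$, where the convex hull of $\operatorname{supp}Q$ is a $d$-dimensional polytope and $\rho$ is rotation-invariant, possibly a point mass.*
- *(e) $M=\mathbb S^{d-1}$ and the spherical harmonic components of the density separate points.*

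Case (d) includes all densities supported on a whole cube, all product densities, and mixtures of a radial bump around any finite, affinely spanning set of centers. For instance, Theorem 3 applies to the weakly compact set of all densities on $[-1,1]^d$ lying between two positive constants. Case (e) is the "injective decomposition" hypothesis of [7].

**Intervals.** Let $\mathcal X\subset\mathbb R$, let $w$ be merely continuous and injective, and let $P$ be any distribution with at least three points in its support. Each $W(x,\cdot)$ has at most one zero, so $TW>0$. For $y=\min S$, the function $W(\cdot,y)$ is injective on $S$. Theorem 2 therefore applies, which settles the non-symmetric case raised in [7, Sec. 4.3].

**Manifolds.** Write $\log_y$ for the Riemannian logarithm, which is defined almost everywhere.

**Proposition 3.** *A radial model is resolvable if, at some Lebesgue density point $y$ of $S$, the vectors $\int\theta(\mathrm{dist}(x,y))\log_yx\,dP(x)$, for $\theta$ bounded and Borel, span $T_yM$. If $\mathcal X$ is the closure of a nonempty open set, this holds on a set of densities with support $\mathcal X$ that is open and dense among them in total variation.*

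## 5 Approximation power: permutation-equivariant case

We now fix the model and view c-SGNNs as functions on $S$, where all the nodes lie.

### 5.1 Generic result with a single root

**Theorem 4.** *For a resolvable model, the uniform closure of c-SGNNs is the space of continuous automorphism-invariant functions on $S$.*

### 5.2 Radial kernels in any dimension

**Theorem 5.** *Consider a radial model on $M=\mathbb R^d$ or $\mathbb S^{d-1}$. The uniform closure of c-SGNNs contains every polynomial $x\mapsto\langle v_{\tau_1}(x),v_{\tau_2}(x)\rangle$. If $\delta(P)\le1$, this closure is exactly the space of continuous functions on $S$ that are invariant under the isometries preserving $P$. In that case it is all of $\mathcal C(S)$ when $P$ has no symmetry.*

Combined with Theorem 1, this gives a statement on finite graphs. For every such invariant function $f$ and every $\varepsilon>0$, there is an SGNN, with parameters independent of $n$, such that
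$$\mathrm{MSE}(\Psi_A,f)\le\varepsilon+O_{\mathbb P}\big((n\alpha_n)^{-1/2}\big)\qquad\text{whenever }\alpha_n\gtrsim n^{-1}\log n.$$

The identifiers are essential. If $W=1-\beta|x-y|^2$ and $P$ is centrally symmetric, then $T$ preserves functions of $|x|$, so a continuous GNN with constant input computes nothing else.

### 5.3 A counterexample

The hypothesis on the defect cannot simply be removed.

**Theorem 6.** *Let $W(x,y)=(1+\langle x,y\rangle)/2$ on $\mathbb S^{15}$. There are distributions $P^+$ and $P^-$, with positive polynomial densities of degree four, such that:*

1. *no isometry maps $P^+$ to $P^-$, but every invariant c-SGNN takes the same value on both;*
2. *for $P^-$, there are two points that no symmetry of $P^-$ relates and no equivariant c-SGNN separates.*

*Both failures also occur for densities on the unit ball of $\mathbb R^{16}$, with $W=1-|x-y|^2/4$.*

## 6 Conclusion and outlooks

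Marking one node at a time is enough for universality on a broad class of random geometric graphs, in every dimension and with sparse Bernoulli edges. Our condition is sufficient, and we do not claim that it is necessary. The least $d$ for which universality can fail lies between $4$ and $16$, and we have not determined it. The counterexample uses a kernel of finite rank, so the Gaussian kernel may need no condition at all. Finally, the proofs give no bound on the size of the networks.

## References

[1] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

[2] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.

[3] D. Ferus, H. Karcher, H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981. English translation: arXiv:1112.2780.

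[4] J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.

[5] D. Herbst, S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. *ICLR*, 2025.

[6] N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

[7] N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021. arXiv:2105.13099.

[8] N. Keriven, S. Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. *NeurIPS*, 2023.

[9] N. Keriven, Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

[10] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[11] Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. *ICLR*, 2025.

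[12] G. Rattan, T. Seppelt. Weisfeiler–Leman and graph spectra. *SODA*, 2023.

[13] T. Tarpey, B. Flury. Self-consistency: a fundamental concept in statistics. *Statist. Sci.* 11, 1996.

[14] C. Vignac, A. Loukas, P. Frossard. Building powerful and equivariant graph neural networks with structural message-passing. *NeurIPS*, 2020.

## A Convergence

### A.1 Proof of Theorem 1

For a bivariate function $f$, let $[f]=(f(x_i,x_q))_{i,q}$. Put $\|Z\|_n=\|Z\|_F/n$, $B=[W]/n$ and $N=A/n-B$. Then $\|B\|_F\le1$. By [10, Thm. 5.2], when $\alpha_n\gtrsim n^{-1}\log n$ there is a constant $C_0$ such that $\|N\|\le\varepsilon:=C_0/\sqrt{n\alpha_n}$ with probability tending to one. We may assume $\varepsilon\le1$. Conditioning on $x_i,x_q$ and bounding a variance gives
$$\mathbb E\|B[f]-[Tf]\|_n\lesssim\|f\|_\infty/\sqrt n.\tag{3}$$

**Edge noise.** Let $(\mu_i,a_i)$ and $(\lambda_j,b_j)$ be the ordered eigenpairs of $A/n$ and $B$. We use the classical identities
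$$\|h(A/n)-h(B)\|_F^2=\sum_{i,j}(h(\mu_i)-h(\lambda_j))^2\langle a_i,b_j\rangle^2,\qquad(\mu_i-\lambda_j)\langle a_i,b_j\rangle=\langle a_i,Nb_j\rangle.$$
The pairs with $|\mu_i|,|\lambda_j|\le2\varepsilon$ contribute at most $4n\sup_{|t|\le2\varepsilon}h(t)^2$. On $[-2,2]$ we have $|\dot h(t)|\le L|t|$ for some $L$. The other pairs therefore contribute at most
$$L^2\sum_{i,j}\big(\lambda_j^2+\mu_i^21_{|\mu_i|>2\varepsilon}\big)\langle a_i,Nb_j\rangle^2\le5L^2\varepsilon^2.$$
Here we used Weyl's inequality, which gives $|\mu_i|\le2|\lambda_i|$ when $|\mu_i|>2\varepsilon$.

**Sampling.** Let $\varphi$ be smooth, compactly supported, and equal to $tg(t)$ on $[-1,1]$. Then $nh(B)=\varphi(B)[W]$, and $\eta=\varphi(T)W$ on $S\times S$.

Put $f_s=e^{isT}W$. Since $\|Tf_s\|_\infty\le\sup_y\|f_s(\cdot,y)\|_{L^2(P)}\le1$, we have $\|f_s\|_\infty\le1+|s|$. Differentiating $s\mapsto e^{i(t-s)B}[f_s]$ and using (3) gives
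$$\mathbb E\|e^{itB}[W]-[f_t]\|_n\lesssim(1+t^2)/\sqrt n.$$
By Fourier inversion, $\mathbb E\|nh(B)-[\eta]\|_n\lesssim n^{-1/2}$. The matrix $nh(A/n)$ of inputs is thus within the stated error of $[\eta]$.

**Layers.** Pointwise Lipschitz maps multiply the error by a constant. By (3), a multiplication by $A/n$ at most doubles it and adds $O_{\mathbb P}(\varepsilon+n^{-1/2})$. After pooling over $q$, the MSE is at most the previous error plus $O_{\mathbb P}(n^{-1/2})$, by Jensen's inequality and a variance bound. The same estimates apply to the outer network and to the final average. ∎

### A.2 Proof of Proposition 1

Keep $\varphi(t)=tg(t)$ on $[-1,1]$, and choose polynomials $p_k$ within $1/k$ of $\varphi/(\varphi^2+1/k)$ there. The functions $p_k\varphi$ are uniformly bounded and tend to $1_{t\ne0}$. Hence $(p_k\varphi)(T)$ converges strongly to the identity on $(\ker T)^\perp\subset L^2(P)$.

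If $Tf=0$ in $L^2(P)$, then $Tf=0$ on $S$ by continuity. So the compact set $\{W(\cdot,y):y\in S\}$ lies in $(\ker T)^\perp$, and the convergence is uniform on it. The function
$$\eta_k(x,y):=p_k(T)\eta(x,y)=\langle W(\cdot,x),(p_kg)(T)W(\cdot,y)\rangle$$
is symmetric. Therefore $\eta_k\to W$ in the norm
$$\|f\|_*=\sup_{y\in S}\|f(\cdot,y)\|_{L^2(P)}+\sup_{x\in S}\|f(x,\cdot)\|_{L^2(P)}.$$
Both $Tf$ and $\int f(\cdot,y)\,dP(y)$ are bounded on the support by $\|f\|_*$. It follows that a c-SGNN is Lipschitz in its input, from $\|\cdot\|_*$ to the uniform norm on $S$. We conclude by absorbing $p_k$ into the first layer.

Conversely, if polynomials $g_k$ converge to $g$ uniformly on $[-1,1]$, then $\|Tg_k(T)W-\eta\|_\infty\le\|g_k-g\|_\infty$ in every model. ∎

## B Approximation power: generic results

### B.1 Application of Stone–Weierstrass

By Proposition 1, all our inputs separate the same pairs of models and the same pairs of points. We may therefore study separation with the one-hop input.

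Invariant c-SGNNs are continuous in $(W,P)$. Indeed, if continuous functions $F_k$ converge uniformly to $F$ and $P_k\to P$ weakly, then $\int F_k(\cdot,z)\,dP_k(z)\to\int F(\cdot,z)\,dP(z)$ uniformly.

As in [7], networks can be concatenated and composed with MLPs, so their uniform closure is a unital algebra. By the Stone–Weierstrass theorem, this closure consists of the continuous functions that agree on every pair not separated by a network. It remains to identify these pairs.

MLPs approximate products, so every $\omega\in\Omega$ is a limit of inner networks, uniformly over all models. Since $\Omega$ is closed under products, the integrals of its elements determine the law of a color. Let $X,Y\sim P$ be independent, and similarly $X',Y'\sim P'$. We obtain:

- **(I)** If two models are not separated, then $c_Y(X)$ and $c'_{Y'}(X')$ have the same law.
- **(E)** If two points $x,x'\in S$ of one model are not separated, then $c_Y(x)$ and $c_Y(x')$ have the same law.

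**Lemma 1.** *Suppose that $c_y(x)=c'_{y'}(x')$, with $x,y\in S$ and $x',y'\in S'$.*

- *(a) For every bounded Borel $\theta$, we have $T(\theta\circ c_y)(x)=T'(\theta\circ c'_{y'})(x')$.*
- *(b) If both models are mixing, then $(c_y)_\sharp P=(c'_{y'})_\sharp P'$.*

*Proof.* (a) The moments of the measure $(c_y)_\sharp(W(x,\cdot)P)$ are the numbers $T\omega(x,y)$, which are coordinates of $c_y(x)$.

(b) Mixing implies $T1>0$ on $S$. It also implies that the Markov operator $Kf=Tf/T1$ satisfies $K^kf\ge T^kf\ge\beta\int f\,dP$ for all $f\ge0$, for some $k$ and some $\beta>0$. By Doeblin's contraction argument, uniformly on $S$,
$$K^jf\longrightarrow\int f\,T1\,dP\Big/\int T1\,dP.$$
The same holds in the second model.

Consider pairs $(f,f')$ given on $S\sqcup S'$ by one continuous function of the color. By (a), applied between the two models and within each, such pairs are preserved by $(T,T')$. They are also preserved by division by $(T1,T'1)$. Thus $K^jf(x)=K'^jf'(x')$ for all $j$, and the limits agree. Apply this to $f/T1$ and to $1/T1$, and take the ratio. We get $\int f\,dP=\int f'\,dP'$. ∎

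### B.2 Proof of Theorems 2 and 4

Let $c_y$ be injective on $S$. The two laws in (I) have the same support, which is the set of colors of pairs of points. Hence $(W',P')$ is mixing, and $c'_{y'}(x')=c_y(y)$ for some $x',y'\in S'$. Also, (I) gives $\iint W^2\,dP\,dP=\iint W'^2\,dP'\,dP'$.

By Lemma 1(b), the map $\phi=c_y^{-1}\circ c'_{y'}$ is well defined and continuous on $S'$, and $\phi_\sharp P'=P$. Every continuous function on $S$ is a function of $c_y$. So Lemma 1(a) gives, for all $u\in S'$,
$$\int W'(u,z)\,W(\phi(u),\phi(z))\,dP'(z)=\int W(\phi(u),z)^2\,dP(z).$$
Expanding the square, we find
$$\iint\big(W'(u,z)-W(\phi(u),\phi(z))\big)^2dP'dP'=\iint W'^2\,dP'dP'-\iint W^2\,dP\,dP=0.$$
By continuity, (1) holds. The map $\phi$ is onto, because its image is compact and has full measure.

Two points with the same image under $\phi$ have the same function $W'(u,\cdot)$ on $S'$, hence the same color for every root. If $(W',P')$ is also resolvable, $\phi$ is therefore an isomorphism. This proves Theorem 2.

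Now let $x,x'$ be points of one resolvable model that are not separated. By (E), there is $y'\in S$ with $c_{y'}(x')=c_y(x)$. The same argument gives an automorphism with $\phi(x')=x$, which proves Theorem 4. ∎

## C Approximation power: radial kernels

In C.1 and C.2 we consider two radial models with the same $M$ and $w$. We fix Lebesgue density points $y$ of $S$ and $y'$ of $S'$ such that
$$(c_y)_\sharp P=(c'_{y'})_\sharp P'.\tag{4}$$

### C.1 Differentiating the kernel at the root

Call a pair of bounded functions $(f,f')$ *matched* if, for one Borel function $\theta$, we have $f=\theta\circ c_y$ $P$-a.e. and $f'=\theta\circ c'_{y'}$ $P'$-a.e. Matched pairs are stable under pointwise Borel operations with bounded result, and under bounded almost everywhere limits. By (4), matched functions have equal integrals. By Lemma 1(a), $Tf$ and $T'f'$ are then given *everywhere* on $S\sqcup S'$ by one continuous function of the color.

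Put $r(x)=\mathrm{dist}(x,y)$ and $\ell(x)=\log_yx$, and define $r',\ell'$ in the same way from $y'$. Since $w$ is injective, $r$ and $r'$ are one continuous function of the color. By (4), some point of $S'$ has the color of $y$. That point has $r'=0$, so it is $y'$.

**Lemma 2.** *Let $(f,f')$ be matched, and put $\nu=\int f\ell\,dP$ and $\nu'=\int f'\ell'\,dP'$. Then $|\nu|=|\nu'|$, and $(\langle\nu,\ell\rangle,\langle\nu',\ell'\rangle)$ is matched.*

*Proof.* Let $\kappa(t)=-\dot w(t)/t$. The cut locus of $y$ is a null set, and the law of $r$ under $P$ is absolutely continuous. So for $P$-almost every $z$ we have $\kappa(r(z))\ne0$ and
$$W(a,z)=W(y,z)+\kappa(r(z))\langle\ell(z),\ell(a)\rangle+o(r(a))\qquad\text{as }a\to y.\tag{5}$$
Also, $|W(a,z)-W(y,z)|\le\mathrm{Lip}(w)\,r(a)$ for all $a$ and $z$.

It suffices to treat $f1_{|\kappa(r)|\ge\beta}$ and let $\beta\to0$, so we assume that $f/\kappa(r)$ and $f'/\kappa(r')$ are bounded. By symmetry we also assume $|\nu|\ge|\nu'|$ and $\nu\ne0$.

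*Step 1: a feature with gradient $\nu$.* Put $G=T(f/\kappa(r))$ and $G'=T'(f'/\kappa(r'))$. They are one continuous function of the color, so $G(y)=G'(y')$. By (5) and dominated convergence,
$$G(a)=G(y)+\langle\nu,\ell(a)\rangle+o(r(a)),\qquad G'(a)=G(y)+\langle\nu',\ell'(a)\rangle+o(r'(a)).\tag{6}$$

*Step 2: steepest ascent.* Since $y$ is a density point, every open cone with apex $y$ meets $S$ arbitrarily close to $y$. Choose $a_k\in S$ with $0<\varepsilon_k:=r(a_k)\to0$ and $\ell(a_k)/\varepsilon_k\to\nu/|\nu|$. Define
$$O_k=\{z\in S:\ |r(z)-\varepsilon_k|<\varepsilon_k^2,\ \ |G(z)-G(a_k)|<\varepsilon_k^2\}.$$
Define $O'_k\subset S'$ by the same inequalities, with $r'(z),G'(z)$ in place of $r(z),G(z)$. The indicators of these sets are matched, and $O_k$ is a neighborhood of $a_k$ in $S$. Hence $P'(O'_k)=P(O_k)>0$.

By (6), uniformly for $z\in O'_k$,
$$|\ell'(z)|/\varepsilon_k\to1,\qquad\langle\nu',\ell'(z)\rangle/\varepsilon_k\to|\nu|.$$
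Since $|\nu'|\le|\nu|$, the Cauchy–Schwarz inequality forces $|\nu'|=|\nu|$ and $\ell'(z)/\varepsilon_k\to\nu'/|\nu|$, uniformly on $O'_k$. In the same way, $\ell(z)/\varepsilon_k\to\nu/|\nu|$ uniformly on $O_k$.

*Step 3: a difference quotient.* The function
$$D_k(x)=\frac1{\varepsilon_k}\Big(\frac{T1_{O_k}(x)}{P(O_k)}-W(x,y)\Big)=\frac1{P(O_k)}\int_{O_k}\frac{W(z,x)-W(y,x)}{\varepsilon_k}\,dP(z)$$
is matched with its counterpart $D'_k$, and both are uniformly bounded. By (5) and Step 2, almost everywhere,
$$D_k\to\kappa(r)\langle\nu,\ell\rangle/|\nu|,\qquad D'_k\to\kappa(r')\langle\nu',\ell'\rangle/|\nu|.$$
These limits are matched. Multiplying them by $|\nu|/\kappa(r)$ and $|\nu|/\kappa(r')$ finishes the proof. ∎

### C.2 Reconstruction from moment trees

Now let $M=\mathbb R^d$ or $\mathbb S^{d-1}$. In the Euclidean case we translate each distribution to mean zero, which does not affect the networks.

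**Lemma 3.** *The pairs $(|\cdot|^2,|\cdot|^2)$ and $(\langle v_\tau(y),\cdot\rangle,\langle v'_\tau(y'),\cdot\rangle)$ are matched for all $\tau$. The families $(v_\tau(y))_\tau$ and $(v'_\tau(y'))_\tau$ have the same Gram matrix.*

*Proof.* We write the formulas for the first model only. Let $(f,f')$ be matched, and put $v=\int f(x)\,x\,dP(x)$.

On $\mathbb R^d$ we have $\ell(x)=x-y$. Lemma 2 applied to the constant $1$ shows that $|y|=|y'|$ and that $\langle y,x\rangle$ is matched. Then so is $|x|^2=r^2+2\langle y,x\rangle-|y|^2$. With $\nu=\int f\ell\,dP$,
$$\langle v,x\rangle=\langle\nu,\ell(x)\rangle+\int f\langle y,\ell\rangle\,dP+\langle y,x\rangle\int f\,dP.$$

On the sphere we have $|x|=1$, $\langle y,x\rangle=\cos r$, and $x=(\cos r)\,y+\frac{\sin r}r\,\ell(x)$. With $\nu=\int f\frac{\sin r}r\,\ell\,dP$,
$$\langle v,x\rangle=\frac{\sin r}r\langle\nu,\ell(x)\rangle+\cos r\int f\cos r\,dP.$$

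In both cases $\langle v,\cdot\rangle$ is matched, by Lemma 2. The first claim follows by induction on (2). For $\tau_1\ne\bullet$, the product $\langle v_{\tau_1}(y),v_{\tau_2}(y)\rangle$ is the integral of a matched function. The only remaining Gram entry is $|y|^2=|y'|^2$. ∎

**Lemma 4.** *Assume moreover that $\delta(P)\le1$, that $y$ and $y'$ are generic, and that $\Sigma$ and $\Sigma'$ have the same eigenvalues with the same multiplicities. Then some $R\in O(d)$ satisfies $Ry=y'$ and $R_\sharp P=P'$.*

*Proof.* By Lemma 3, $v_\tau(y)\mapsto v'_\tau(y')$ defines a linear isometry $R:V_y\to V'_{y'}$. Taking $j=0$ and $m=1$ in (2) shows that $R\Sigma=\Sigma'R$ on $V_y$. Extend $R$ orthogonally, eigenspace by eigenspace, and replace $P'$ by $R^{-1}_\sharp P'$. Now $\Sigma'=\Sigma$ and $V'_{y'}=V_y=:V$. By genericity, the numbers $k_U$ are the same for both distributions. We must show that $P=P'$.

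Put $m_{jk}(u)=\mathbb E\,|X|^{2j}\langle X,u\rangle^k$, and define $m'_{jk}$ from $P'$. Lemma 3 and (2) give
$$m_{jk}=m'_{jk}\text{ on }V,\qquad\nabla m_{jk}(V)\subset V,\qquad\nabla m'_{jk}(V)\subset V.\tag{7}$$

Suppose that $k_U=1$ and $\dim U\ge2$. Since $\nabla m_{0k}(u)\in V_u$, its component in $U$ is parallel to $\pi_Uu$ whenever $\pi_Uu\ne0$. The spheres of $U$ are connected, so every $m_{0k}$ is $O(U)$-invariant. Hence $P$ is $O(U)$-invariant, and the same argument applies to $P'$.

Let $\Gamma$ be the product of these groups $O(U)$. The set $\tilde V=\Gamma V=V+\sum_{k_U=1}U$ is a subspace of codimension $\delta(P)$. By invariance, (7) holds with $\tilde V$ in place of $V$.

The functions $|x|^{2j}\langle x,u\rangle^k$, for $u\in\tilde V$, span the polynomials in $(\pi_{\tilde V}x,|x|^2)$. So $(\pi_{\tilde V}X,|X|)$ has the same law under $P$ and $P'$. This finishes the case $\delta(P)=0$.

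If $\delta(P)=1$, write $\tilde V=\zeta^\perp$ with $|\zeta|=1$. The gradient conditions in (7) say that $\mathbb E[\langle X,\zeta\rangle\mid\pi_{\tilde V}X,|X|]=0$ under both laws. The conditioning variables determine $|\langle X,\zeta\rangle|$. So the sign of $\langle X,\zeta\rangle$, when nonzero, is conditionally uniform under both laws, and $P=P'$. ∎

### C.3 Proof of Theorem 3

Suppose that $P$ and $P'$ are not separated. By (I), we can couple $(X,Y)$ and $(X',Y')$ so that $c_Y(X)=c'_{Y'}(X')$ almost surely. Then $Y$ and $Y'$ are almost surely generic density points, and they satisfy (4) by Lemma 1(b).

Lemma 3 gives $\langle Y,\Sigma^kY\rangle=\langle Y',\Sigma'^kY'\rangle$ for all $k\ge0$. Taking expectations, $\operatorname{tr}\Sigma^{k+1}=\operatorname{tr}\Sigma'^{k+1}$, so the spectra agree with multiplicities. Lemma 4 now provides the isometry. The converse is immediate, which proves part 1. Part 2 follows from B.1.

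For part 3, take a density point $y$ with $V_y=\mathbb R^d$, and apply Lemma 3 with $P'=P$ and $y'=y$. It shows that $x$ is almost everywhere a Borel function of $c_y(x)$. If $x_1,x_2\in S$ have the same color, Lemma 1(a) then gives $Tf(x_1)=Tf(x_2)$ for every bounded Borel $f$. Hence $W(x_1,\cdot)=W(x_2,\cdot)$ on $S$. Evaluating at $x_1$ gives $w(0)=w(\mathrm{dist}(x_1,x_2))$, so $x_1=x_2$. ∎

### C.4 Proof of Theorem 5

Suppose that $x,x'\in S$ are not separated. By (E), we can couple $Y,Y'\sim P$ so that $c_Y(x)=c_{Y'}(x')$ almost surely. Then $Y$ and $Y'$ are almost surely generic density points satisfying (4), and $\mathrm{dist}(Y,x)=\mathrm{dist}(Y',x')$. Every neighborhood of $x$ has positive probability, so we can choose such pairs $(y_k,y'_k)$ converging to $(x,x')$.

By Lemma 3 and continuity, each polynomial $\langle v_{\tau_1},v_{\tau_2}\rangle$ takes the same value at $x$ and $x'$. If $\delta(P)\le1$, Lemma 4 gives $R_k\in O(d)$ preserving $P$, with $R_ky_k=y'_k$. A subsequential limit preserves $P$ and maps $x$ to $x'$. Conversely, c-SGNNs are invariant under the isometries preserving $P$. Both claims now follow from B.1. ∎

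## D Examples

### D.1 Proof of Proposition 2

(a) An eigenspace of dimension at most two contributes $0$ to the defect, and one of dimension three contributes at most $1$.

(b) Each $v_\tau$ commutes with the symmetries of $P$, so $V_y$ is fixed pointwise by the stabilizer of $y$. Hence $k_U=1$ for all $U$.

(c) The space $V_y$ contains every $\pi_Uy$.

(d) Let $\Lambda_P(u)=\log\mathbb Ee^{\langle u,X\rangle}$. By (2), $\nabla\Lambda_P(u)\in V_u$. Since $\Lambda_P=\Lambda_Q+\Lambda_\rho$ and $\nabla\Lambda_\rho(u)\in\mathbb Ru$, we also have $\nabla\Lambda_Q(u)\in V_u$.

Let $b$ be a vertex of the polytope. For $u$ in a nonempty open set, $b$ is the unique maximizer of $\langle u,\cdot\rangle$ on $\operatorname{supp}Q$. Then $\nabla\Lambda_Q(tu)\to b$ as $t\to\infty$. Since $V_{tu}=V_u$, we get $b\in V_u$.

Let $s=\max_u\dim V_u$. The polynomial maps $b\wedge v_{\tau_1}(u)\wedge\dots\wedge v_{\tau_s}(u)$ vanish on that open set, hence everywhere. So each $V_u$ of dimension $s$ contains all the vertices, and these span $\mathbb R^d$.

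(e) Extend the harmonic components $p_k$ to homogeneous polynomials. By the addition formula, $p_k(u)$ is a linear combination of the functions $|u|^{2i}\,\mathbb E\langle X,u\rangle^{k-2i}$. Hence $\nabla p_k(y)\in V_y$.

Choose $y$ on the sphere at which the tangential gradients of the $p_k$ have maximal rank $s$, and pick $s$ components whose gradients are independent there. Near $y$, their common level set is a connected manifold of dimension $d-1-s$. By maximality of $s$, every $p_k$ is constant on it. Since the $p_k$ separate points, $s=d-1$. As $y\in V_y$, we get $V_y=\mathbb R^d$. ∎

### D.2 Proof of Proposition 3

Apply Lemma 2 with $P'=P$, $y'=y$ and $f=\theta(r)$. It shows that $\ell(x)$, and hence $x$, is almost everywhere a Borel function of $c_y(x)$. We conclude as in the last paragraph of C.3.

For the second claim, fix an interior point $y$. Let $\theta_1,\dots,\theta_{\dim M}$ be the indicators of disjoint intervals of small radii. The determinant of the corresponding vectors is continuous in total variation. It is nonzero for some density $Q$, obtained by placing one small bump in each shell, in independent directions. Along $(1-t)P+tQ$ it is a nonzero polynomial in $t$, so it does not vanish for small $t>0$. ∎

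## E Proof of Theorem 6

**Construction.** On $\mathbb H^2=\mathbb R^8$, let $\gamma_0(a,b)=(a,-b)$. Let $\gamma_1,\dots,\gamma_4$ be the maps $(a,b)\mapsto(\bar\iota b,\iota a)$ for $\iota=1,\mathbf i,\mathbf j,\mathbf k$. These are anticommuting symmetric involutions. They act irreducibly, and their product is $\pm I$. Following [3], define on $\mathbb R^{16}$
$$C_i=\mathrm{diag}(\gamma_i,\pm\gamma_i),\qquad q_i(x)=\langle C_ix,x\rangle,\qquad H=\sum_{i=0}^4q_i^2,\qquad u=\tfrac14\nabla H,$$
with the same sign for all $i$. Let $\sigma$ be the uniform distribution on $\mathbb S^{15}$. Since $\int q_i^2\,d\sigma=1/9$, the two signs give probability measures $P^\pm=(H+\frac49)\sigma$.

**The networks see only $H$.** Call a formula *common* if its coefficients do not depend on the sign. Anticommutation gives $|\nabla H|^2=16H|x|^2$ and $\Delta H=40|x|^2$. So $\Delta$ acts on $\mathbb R[|x|^2,H]$ by common formulas.

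For a standard Gaussian vector $Z$, we have $\mathbb E[H^j(Z)e^{\langle v,Z\rangle}]=e^{|v|^2/2}(e^{\Delta/2}H^j)(v)$. Comparing homogeneous parts in $v$ shows that, for every polynomial $\psi$,
$$\int\psi(H(z))\langle v,z\rangle^k\,d\sigma(z)\ \text{ is a common polynomial in }|v|^2\text{ and }H(v).\tag{8}$$

Fix a unit vector $y$, and write $H=H(y)$, $u=u(y)$ and $Q=\sum_iq_i(y)C_i$. Then $u=Qy$, $Q^2=HI$ and $C_iQ+QC_i=2q_i(y)I$. For $v=\alpha y+\beta u$, these relations give $q_i(v)=\lambda q_i(y)$, where $\lambda=\alpha^2+2\alpha\beta+\beta^2H$. Therefore
$$|v|^2=\alpha^2+(2\alpha\beta+\beta^2)H,\qquad H(v)=\lambda^2H,\qquad u(v)=\lambda(\alpha u+\beta Hy).\tag{9}$$

Let $\mathcal A$ be the algebra of common polynomials in $\ell_0=\langle x,y\rangle$, $\ell_1=\langle x,u(y)\rangle$ and $H(y)$. By (8), its gradient in $v$, and (9), both $\int\langle v,z\rangle^k\,dP^\pm(z)$ and $\int\langle x,z\rangle\langle v,z\rangle^k\,dP^\pm(z)$ belong to $\mathcal A$. Extracting the coefficients in $\alpha,\beta$ shows that $\mathcal A$ is stable under $T$. It contains $1$ and $W$, hence all of $\Omega$.

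We next show that pooling over $y$ maps $\mathcal A$ to common polynomials in $H(x)$. Let $\partial$ be differentiation in $y$ along the tangent field $u-Hy$, whose divergence on the sphere is $10-18H$. By (9),
$$\partial H=4H(1-H),\qquad\partial\ell_0=\ell_1-H\ell_0,\qquad\partial\ell_1=(2-3H)\ell_1+H\ell_0.$$
Apply the identity $\int\big(\partial F+(10-18H)F\big)\,d\sigma=0$ to $F=\psi(H)\ell_0^{j+1}\ell_1^k$. It expresses $(j+1)\int\psi(H)\ell_0^j\ell_1^{k+1}\,d\sigma$ through integrals of degree at most $k$ in $\ell_1$. The claim follows by induction on $k$, starting from (8).

By (8) again, $T$ preserves common polynomials in $H(x)$, and their integrals are common constants. Now approximate ReLU by polynomials on compact sets. It follows that every equivariant c-SGNN is a function of $H(x)$, and that every invariant c-SGNN agrees on $P^+$ and $P^-$.

**The geometry differs.** The facts needed here go back to [3]; we give a direct argument. The polynomial $H$ determines a self-adjoint operator $\mathcal L$ on symmetric matrices by
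$$\operatorname{tr}(B\,\nabla^2H(x))=4\langle\mathcal L(B)x,x\rangle,\qquad\mathcal L(B)=\sum_i\big(\operatorname{tr}(BC_i)\,C_i+2C_iBC_i\big).$$
We have $\mathcal L(C_j)=10C_j$. If $B$ is orthogonal to all the $C_i$, then $\mathcal L(B)=10B$ exactly when $B$ commutes with all the $C_i$. Every commuting matrix is orthogonal to the $C_i$.

Let $J=\mathrm{diag}(I,-I)$. For the minus sign, $C_0\cdots C_4=\pm J$. By Schur's lemma, the commuting symmetric matrices are then spanned by $I$ and $J$, and the eigenvalue $10$ has multiplicity $7$. For the plus sign, the exchange of the two blocks also commutes, so the multiplicity is at least $8$. Hence no isometry maps $P^+$ to $P^-$.

For the minus sign, $C_0,\dots,C_4,I,J$ form an orthogonal basis of this eigenspace, and they have equal norms. Every symmetry of $P^-$ therefore preserves $H+|x|^4+\langle Jx,x\rangle^2$, and so preserves $\langle Jx,x\rangle^2$. Take a unit vector $e$ with $\gamma_0e=e$. The points $(e,0)$ and $(e,\gamma_1e)/\sqrt2$ are both fixed by $C_0$, so both have $H=1$. However, $\langle Jx,x\rangle^2$ equals $1$ at the first and $0$ at the second. This proves part 2.

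**The ball.** Multiply a sample of $P^\pm$ by an independent radius, uniform on $[0,1]$. With $\hat x=x/|x|$, the kernel is
$$1-\tfrac14(|x|^2+|z|^2)+\tfrac12|x||z|\langle\hat x,\hat z\rangle.$$
The same proof applies with $\mathcal A$ evaluated at $(\hat x,\hat y)$ and with $|x|,|y|$ adjoined to it. ∎
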